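# Linear Convergence of a Nonmonotone Projected Gradient Algorithm on Structured Vector Problems: A Sharp Condition for Semialgebraic Ordering Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the projected gradient algorithm with a max-type nonmonotone line search for vector optimization with an ordering cone $K$. The feasible set is a polyhedron and the objective is $H(Ax)+Bx$. The matrices $A$ and $B$ are arbitrary, while $H$ is strongly $K$-convex and has a Lipschitz Jacobian on bounded sets. If the linear sections of $K$ satisfy a square-root inequality, then every bounded sequence generated by the algorithm converges R-linearly to a weakly Pareto optimal point. This holds even though the Polyak–Łojasiewicz inequality can fail. For semialgebraic cones, the square-root inequality is also necessary for linear convergence on the whole class. For the $p$-order cones in dimension at least three, the rate is linear when $1\le p\le2$ or $p=\infty$, and the worst-case rate is exactly $k^{-(p-2)/2}$ when $2<p<\infty$.

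**Keywords:** Vector optimization, projected gradient algorithm, nonmonotone line search, linear convergence, ordering cone

## 1. Introduction

Consider the constrained vector optimization problem (CVOP)

$$\min\nolimits_K F(x)\quad\text{s.t. }x\in C.$$

Here $C\subset\mathbb R^n$ is nonempty, closed and convex, and $F=(f_1,\dots,f_m)$ is continuously differentiable. The order $\preceq$ comes from a closed convex pointed cone $K\subset\mathbb R^m$ with nonempty interior.

Descent methods solve this problem without fixing weights in advance. For $K=\mathbb R^m_+$ and $C=\mathbb R^n$, Fliege and Svaiter [1] use the direction minimizing $\max_i\nabla f_i(x)^{\mathrm T}v+\frac12\|v\|^2$. Graña Drummond and Iusem [2] allow constraints and general cones by taking

$$v(x)=\arg\min_{v\in C-x}\Big\{\tfrac12\|v\|^2+\beta\max_{y\in G}\langle y,JF(x)v\rangle\Big\},\tag{1-1}$$

where $G$ generates the dual cone.

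The paper [3] combines (1-1) with the line search of Grippo, Lampariello and Lucidi [4]. Following the scalar analysis of Dai [5], its Theorem 3.10 gives $a\in(0,1)$ with

$$F(x_k)-F(\bar x)\preceq a^k\big(F(x_0)-F(\bar x)\big)\qquad(k\ge0).\tag{1-2}$$

The proof is componentwise. It assumes Lipschitz gradients and, for every $i$,

$$\nabla f_i(x_k)^{\mathrm T}v(x_k)\le-c\|\nabla f_i(x_k)\|^2,\qquad \lambda_1\|\nabla f_i(x)\|^2\le f_i(x)-f_i(\bar x)\le\lambda_2\|\nabla f_i(x)\|^2.\tag{1-3}$$

These conditions force every gradient to vanish at $\bar x$, so the objectives cannot conflict there.

For the componentwise order, Zhao and Yao [6] also obtain a linear rate for a nonmonotone projected gradient method. Tanabe, Fukuda and Yamashita [7] obtain one from a multiobjective Polyak–Łojasiewicz (PL) inequality, and discuss objectives $h_i(A_ix)$ on polyhedra. Wang, Wang and Li [8] use a local condition of Kurdyka–Łojasiewicz type. For general cones, Chen, Liu, Tang and Yang [9] assume that $F$ is strongly $K$-convex.

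In scalar optimization, Luo and Tseng [10] showed that strong convexity is unnecessary for an objective $h(Ax)+b^{\mathrm T}x$ on a polyhedron, provided $h$ is strongly convex. We ask for which ordering cones this remains true. For the corresponding vector problems (Definition 2.3), we prove the following.

1. If $K$ has the square-root property of Definition 2.4, every bounded run converges R-linearly and satisfies (1-2) (Theorem 3.8). This covers polyhedral cones, second-order cones, and products or intersections of one second-order cone with a polyhedral cone. For affine $F$, no condition on $K$ is needed.
2. For semialgebraic $K$, the property is necessary (Theorem 3.11). The positive semidefinite cone has it exactly when the matrices have order at most two.
3. For the $p$-order cone with $m\ge3$ and $2<p<\infty$, bounded runs satisfy $\|x_k-\bar x\|=O(k^{-(p-2)/2})$, and this rate is attained (Theorem 3.12).

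The first result cannot be obtained by verifying the PL inequality, which fails in Example 3.9. We instead prove linear convergence under a weaker error bound (Theorem 3.5). That theorem needs no convexity and contains Theorem 3.10 of [3].

## 2. Related Definitions and Lemmas

Norms are Euclidean unless marked otherwise, and $\Pi_V$ is the orthogonal projector onto a subspace $V$. The letter $c$ denotes positive constants that may change from line to line. We write $s\asymp t$ when $s/t$ lies between two positive constants.

**Definition 2.1.** Write $w\preceq w'$ if $w'-w\in K$, and $w\prec w'$ if $w'-w\in\operatorname{int}K$. Fix a compact set $G$ of unit vectors such that $K=\{w:\langle y,w\rangle\ge0\ \forall y\in G\}$. Put

$$\Lambda=\operatorname{conv}G,\qquad\psi(w)=\min_{y\in G}\langle y,w\rangle=\min_{y\in\Lambda}\langle y,w\rangle.$$

The function $\psi$ is positively homogeneous, superadditive and 1-Lipschitz. Moreover $K=\{\psi\ge0\}$ and $\operatorname{int}K=\{\psi>0\}$. We fix $e$ with $\psi(e)=1$. Then $0\notin\Lambda$, and the dual cone is $K^*=\mathbb R_+\Lambda$.

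**Definition 2.2.** A point $x\in C$ is *weakly Pareto optimal* if no $z\in C$ has $F(z)\prec F(x)$. It is *stationary* if no $z\in C$ has $JF(x)(z-x)\prec0$.

The map $F$ is $K$-convex if $\langle y,F\rangle$ is convex for all $y\in G$. In that case stationary points are weakly Pareto optimal, by the gradient inequality.

**Definition 2.3.** The problem is *structured* if $C$ is a polyhedron and $F(x)=H(Ax)+Bx$, where $A,B$ are matrices and $H:\mathbb R^\ell\to\mathbb R^m$ has the following property. On each bounded set, $JH$ is Lipschitz and there is $\alpha>0$ with

$$\psi\big((JH(z)-JH(z'))(z-z')\big)\ge\alpha\|z-z'\|^2.\tag{2-1}$$

Such an $F$ is $K$-convex, but it is affine along $\ker A$.

**Definition 2.4.** The cone $K$ has the *square-root property* (SR) if the following holds. For every subspace $V\subset\mathbb R^m$ and every $\nu$ with $\langle\nu,\cdot\rangle\le0$ on $K\cap V$, there is $c$ such that

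$$\langle\nu,w\rangle\le c\sqrt{\|w\|\operatorname{dist}(w,K)}\qquad(w\in V).\tag{2-2}$$

**Lemma 2.5** (Hoffman [11]). For every matrix $D$ there is $c$ such that $\operatorname{dist}(w,\{z:Dz\le0\})\le c\|(Dw)_+\|$ for all $w$.

The $p$-order cone is $K_p=\{(t,z):\|z\|_p\le t\}$. Its dual is $K_q$, where $1/p+1/q=1$. The next two lemmas are variants of known conic error bounds; see Sturm [12] and Lindstrom, Lourenço and Pong [13]. We prove the forms we need.

**Lemma 2.6.** Let $1<p<\infty$, let $w^0=(1,z^0)\in K_p$, and let $\lambda\in K_q\setminus\{0\}$ be orthogonal to $w^0$. If $p\le2$, let $U=\mathbb R_+w^0$. If $p>2$, let $U$ be the span of $w^0$ and the coordinate vectors on which $w^0$ vanishes. Then

$$\operatorname{dist}(w,U)^2\le c\|w\|\langle\lambda,w\rangle\qquad(w\in K_p).\tag{2-3}$$

If $p>2$, then also

$$\|\Pi_Uy\|^q\le c\langle y,w^0\rangle\qquad(y\in K_q,\ \|y\|\le1).\tag{2-4}$$

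**Proof.** Let $Y(s,t)=|s|^p/p+|t|^q/q-st\ge0$. For $\|z\|_p\le1$ and $\|\xi\|_q\le1$,

$$1-\langle\xi,z\rangle\ge\sum\nolimits_iY(z_i,\xi_i).\tag{2-5}$$

Normalize $\lambda=(1,-\xi^0)$. Then (2-5) gives $Y(z_i^0,\xi_i^0)=0$, so $z_i^0$ minimizes the strictly convex function $Y(\cdot,\xi_i^0)$.

If $p\le2$, this function is strongly convex on $[-1,1]$. If $p>2$ and $z_i^0\ne0$, its second derivative at $z_i^0$ is positive. In both cases $Y(s,\xi^0_i)\ge c(s-z_i^0)^2$ on $[-1,1]$. Writing $w=t(1,z)$ and applying (2-5) proves (2-3).

For (2-4), write $y=t(1,-\xi)$ with $0\le t\le1$. If $z_i^0=0$, then (2-5) gives $\langle y,w^0\rangle\ge t|\xi_i|^q/q\ge|t\xi_i|^q/q$. Also $\langle y,w^0\rangle^q\le c\langle y,w^0\rangle$. These bounds control $y$ on a spanning set of $U$. ∎

**Lemma 2.7.** Suppose $K=\{w\in P:Tw\in K_p\}$, where $P$ is a polyhedral cone, $T$ is linear and $1<p\le2$. Then $K$ has (SR).

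**Proof.** Let $w\in V$ be a unit vector, and put $\varepsilon=\operatorname{dist}(w,K)\le1$ and $Q=P\cap V$. It suffices to prove $\operatorname{dist}(w,K\cap V)=O(\sqrt\varepsilon)$ uniformly in $w$. By Lemma 2.5 there is $w'\in Q$ with $\|w'-w\|=O(\varepsilon)$. Hence there is $z\in K_p$ with $\|z-Tw'\|=O(\varepsilon)$.

If $Tw^\circ\in\operatorname{int}K_p$ for some $w^\circ\in Q$, then $w'+c\varepsilon w^\circ\in K\cap V$, and we are done.

Otherwise, separation gives $\lambda\in K_q\setminus\{0\}$ that is nonpositive on $TQ$. Thus $\langle\lambda,z\rangle=O(\varepsilon)$. If $K_p\cap\lambda^\perp=\{0\}$, put $U=\{0\}$; then $\|z\|=O(\varepsilon)$ by compactness. If not, take the ray $U$ of Lemma 2.6. In both cases $\operatorname{dist}(Tw',U)=O(\sqrt\varepsilon)$. Now apply Lemma 2.5 to the polyhedral cone $Q\cap T^{-1}U\subset K\cap V$. ∎

## 3. The Algorithm and Its Convergence

### 3.1. Description of the Algorithm

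**Algorithm 1**

**Step 1.** Choose $x_0\in C$, $\beta>0$, $\sigma\in(0,1)$, $\rho>1$, $\mu\in(0,1]$ and an integer $M\ge0$. Set $k=0$.

**Step 2.** Compute $v_k=v(x_k)$ from (1-1).

**Step 3.** If $v_k=0$, stop.

**Step 4.** For $y\in G$, define $C_k(y)=\max_{0\le j\le\min\{k,M\}}\langle y,F(x_{k-j})\rangle$.

**Step 5.** Let $\gamma_k$ be the largest $\gamma\in\{\mu,\mu\rho^{-1},\mu\rho^{-2},\dots\}$ such that

$$\langle y,F(x_k+\gamma v_k)\rangle\le C_k(y)+\sigma\gamma\langle y,JF(x_k)v_k\rangle\qquad(y\in G).\tag{3-1}$$

**Step 6.** Set $x_{k+1}=x_k+\gamma_kv_k$, increase $k$ by one, and return to Step 2.

**Remark 3.1.** For $K=\mathbb R^m_+$ and $G$ the coordinate vectors, this is the algorithm of [3] with zero tolerance and no iteration limit. Using all unit vectors of $K^*$ in (1-1), as [3] does, gives the same direction, because the two versions of $\psi$ agree on $K$. For other cones, the componentwise maximum used in [3] need not dominate $F(x_k)$. Step 4 therefore takes the maximum along each $y\in G$. The case $M=0$ is the monotone method of [2].

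Let $\Theta(x)$ be the negative of the optimal value in (1-1):

$$\Theta(x)=\max_{d\in x-C}\Big\{\beta\psi(JF(x)d)-\tfrac12\|d\|^2\Big\}.\tag{3-2}$$

**Lemma 3.2** (cf. [2]). The function $\Theta$ is lower semicontinuous on $C$ and vanishes exactly at stationary points. With $v=v(x)$,

$$\Theta(x)\ge\tfrac12\|v\|^2,\qquad\beta\psi(-JF(x)v)=\Theta(x)+\tfrac12\|v\|^2\ge\|v\|^2.\tag{3-3}$$

**Proof.** Writing $d=x-z$ with $z\in C$ shows that $\Theta$ is a supremum of continuous functions. Shrinking $d$ shows that $\Theta(x)>0$ exactly when $\psi(JF(x)d)>0$ for some $d\in x-C$. The objective in (1-1) is 1-strongly convex and vanishes at $0$, which gives (3-3). ∎

By (3-3) and differentiability, Step 5 is well defined. If the algorithm stops, it has found a stationary point. A *run* will mean an infinite sequence generated by Algorithm 1, so that $\Theta_k:=\Theta(x_k)>0$ for all $k$. We use the following assumption.

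**(A1)** Either $JF$ is Lipschitz on $C$, or it is Lipschitz on bounded subsets of $C$ and the run is bounded.

Since $\|v_k\|\le\beta\|JF(x_k)\|$, in both cases $JF$ has a Lipschitz constant $L>0$ on a convex set containing all $x_k$ and $x_k+v_k$.

**Lemma 3.3.** Under (A1), $\gamma_k\ge\underline\gamma:=\min\{\mu,2(1-\sigma)/(\rho\beta L)\}$. Put $c_1=\sigma\underline\gamma/\beta$ and $\Gamma=5+2\beta^2L^2$. Then, for all $y\in G$,

$$\langle y,F(x_{k+1})\rangle\le C_k(y)-c_1\Theta_k,\qquad C_{k+1}(y)\le C_k(y),\tag{3-4}$$

$$\langle y,F(x_{k+1})\rangle\le\langle y,F(x_k)\rangle+L\Theta_k,\qquad\Theta_{k+1}\le\Gamma\Theta_k.\tag{3-5}$$

**Proof.** For $\gamma\in(0,1]$,

$$\langle y,F(x_k+\gamma v_k)\rangle\le\langle y,F(x_k)\rangle+\gamma\langle y,JF(x_k)v_k\rangle+\tfrac L2\gamma^2\|v_k\|^2.$$

By (3-3), the test (3-1) therefore holds when $\gamma\le2(1-\sigma)/(\beta L)$. The bound on $\gamma_k$, then (3-4), and the first part of (3-5) follow.

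For the last assertion, let $h=x_{k+1}-x_k$ and $d=-(h+v_{k+1})/4\in x_k-C$. Since $\psi(-JF(x_k)h)\ge0$,

$$4\beta\psi(JF(x_k)d)\ge\Theta_{k+1}+\tfrac12\|v_{k+1}\|^2-\beta L\|h\|\|v_{k+1}\|\ge\Theta_{k+1}+\tfrac14\|v_{k+1}\|^2-\beta^2L^2\|h\|^2.$$

Also $2\|d\|^2\le\frac14(\|h\|^2+\|v_{k+1}\|^2)$. Hence (3-2) gives $4\Theta_k\ge\Theta_{k+1}-(\beta^2L^2+\frac14)\|h\|^2$. Finally, $\|h\|^2\le2\Theta_k$. ∎

By (3-4), $F(x_k)\preceq F(x_0)$. A run is therefore bounded whenever this level set is bounded, for example when $C$ is a polytope.

### 3.2. Global Convergence

As in Dai's scalar argument [5], the growth bound in (3-5) lets one iteration control a whole block. Put $N=M+1$. Let $k_i$ minimize $\Theta_k$ over $2iN\le k<(2i+1)N$, and set

$$z_i=x_{k_i},\qquad t_i=\Theta_{k_i},\qquad S_i=\sum_{l\ge i}t_l.$$

Since $k_{i+1}-k_i\le3N$, under (A1) we have

$$\Theta_k\le\Gamma^{3N}t_i,\qquad\|x_k-z_i\|\le c\sqrt{t_i}\qquad(k_i\le k\le k_{i+1}).\tag{3-6}$$

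For a given point $\bar x\in C$, write $g(x)=\psi(F(x)-F(\bar x))$.

**Theorem 3.4.** Suppose (A1) holds and $\bar x$ is an accumulation point of the run. Then $\sum_k\Theta_k<\infty$ and $\bar x$ is stationary. Moreover, there is $c_2>0$ such that

$$c_1S_0\le g(x_0),\qquad c_1S_i\le g(z_i)+c_2t_i\quad(i\ge0).\tag{3-7}$$

**Proof.** The number $C_{(2i+1)N}(y)$ is the maximum of $\langle y,F(x_{k+1})\rangle$ over $2iN\le k<(2i+1)N$. Thus (3-4) gives

$$C_{2(i+1)N}(y)\le C_{2iN}(y)-c_1t_i.$$

For $l\ge k$ we have $\langle y,F(x_l)\rangle\le C_k(y)$, and hence $\langle y,F(\bar x)\rangle\le C_k(y)$. Summing yields

$$c_1S_i\le C_{2iN}(y)-\langle y,F(\bar x)\rangle.\tag{3-8}$$

Taking $i=0$ proves the first part of (3-7). With (3-6) it also gives $\sum_k\Theta_k<\infty$, so $\bar x$ is stationary by Lemma 3.2.

Since $k_i+M\le2(i+1)N$, (3-4) and (3-5) give

$$C_{2(i+1)N}(y)\le C_{k_i+M}(y)\le\langle y,F(z_i)\rangle+LM\Gamma^Mt_i.$$

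Insert this into (3-8) with index $i+1$ and minimize over $y$. This proves (3-7) with $c_2=c_1+LM\Gamma^M$. ∎

### 3.3. Linear Convergence

We replace (1-3) by the following condition at $\bar x$.

**(A2)** There are $\kappa,r>0$ and $\tau\in[0,2)$ such that every iterate $x$ with $\|x-\bar x\|<r$ and $g(x)>0$ satisfies

$$\Theta(x)\ge\kappa\,g(x)\min\Big\{1,\frac{\sqrt{g(x)}}{\|x-\bar x\|}\Big\}^{\tau}.\tag{3-9}$$

**Theorem 3.5.** Suppose (A1) holds, and (A2) holds at an accumulation point $\bar x$ of the run. Then $x_k\to\bar x$ R-linearly, and (1-2) holds for some $a\in(0,1)$.

**Proof.** The main step is to show that the minimum in (3-9) costs only a constant along the run. We adapt the telescoping argument used with Łojasiewicz inequalities [14].

Let $E_i=\max\{\|z_i-\bar x\|,\sqrt{S_i}\}>0$. By (3-6) and Theorem 3.4,

$$\liminf E_i=0,\qquad|E_{i+1}-E_i|\le c\sqrt{t_i}.\tag{3-10}$$

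By (3-7), for every $i$,

$$c_2t_i\ge c_1S_i/2\quad\text{or}\quad g(z_i)\ge c_1S_i/2.\tag{3-11}$$

Suppose $E_i<r$. In the second case we apply (3-9), whose right side increases with $g$. In both cases we obtain

$$t_i\ge cS_i\big(\sqrt{S_i}/E_i\big)^\tau.\tag{3-12}$$

Put $\eta=1-\tau/2\in(0,1]$. Then (3-12) reads $\sqrt{t_i}\ge cS_i^{1-\eta/2}E_i^{\eta-1}$, and concavity gives

$$S_i^{\eta/2}-S_{i+1}^{\eta/2}\ge\tfrac\eta2S_i^{\eta/2-1}t_i\ge c\sqrt{t_i}\,E_i^{\eta-1}.$$

Since $|s^\eta-1|\le|s-1|$ for $s\ge0$, we also have $|E_{i+1}^\eta-E_i^\eta|\le E_i^{\eta-1}|E_{i+1}-E_i|$. By (3-10), there is therefore $c_3$ such that

$$|E_{i+1}^\eta-E_i^\eta|\le c_3\big(S_i^{\eta/2}-S_{i+1}^{\eta/2}\big)\qquad\text{whenever }E_i<r.\tag{3-13}$$

Choose $i_0$ with $E_{i_0}^\eta+c_3S_{i_0}^{\eta/2}<r^\eta$. Induction with (3-13) shows that $E_i<r$ for all $i\ge i_0$. Hence $E_i^\eta$ converges, and its limit is $0$ by (3-10). Summing (3-13) from $i$ to infinity gives $E_i\le c\sqrt{S_i}$.

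Now (3-12) becomes $t_i\ge cS_i$, so $S_i$ decreases geometrically. By (3-6), $\|x_k-\bar x\|\le c\sqrt{S_i}$ for $k_i\le k\le k_{i+1}$. This is R-linear convergence.

To obtain (1-2), note that $\Delta(y)=\langle y,F(x_0)-F(\bar x)\rangle\ge c_1S_0>0$ on $G$. Let

$$a_k=\max_{y\in G}\ \langle y,F(x_k)-F(\bar x)\rangle_+/\Delta(y).$$

By (3-4), $a_k<1$ for every $k\ge1$. By R-linear convergence, $\limsup a_k^{1/k}<1$. Thus $a=\max\{\frac12,\sup_{k\ge1}a_k^{1/k}\}$ lies in $(0,1)$ and satisfies (1-2). ∎

**Remark 3.6.** For the componentwise order, (1-3) gives $\|\nabla f_i(x_k)\|\le\|v_k\|/c$, and then $g(x_k)\le2\lambda_2\Theta_k/c^2$. This is (A2) with $\tau=0$, so Theorem 3.5 contains Theorem 3.10 of [3]. Only one index $i$ is needed, and the inequality involving $\lambda_1$ is not used. The PL inequality $\sup_{z\in C}\psi(F(x)-F(z))\le c\,\Theta(x)$ also implies (A2) with $\tau=0$.

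The value $\tau=2$ cannot be allowed. For any $K$-convex $F$, take $d=s(x-\bar x)$ with $s=\min\{1,\beta g(x)/\|x-\bar x\|^2\}$ in (3-2). This gives (3-9) with $\tau=2$, even for $F(x)=x^4$.

We now verify (A2) for structured problems. The next lemma describes what a failure of the error bound would imply in the image space.

**Lemma 3.7.** Consider a structured problem, translated so that $\bar x=0$ and $F(0)=0$. Let $u_j\in C$ satisfy $u_j\to0$ and $g(u_j)>0$, and put

$$\delta_j=\big(g(u_j)+\|Au_j\|^2\big)^{1/2}.$$

Suppose $\Theta(u_j)=o(\varepsilon_j^2)$, where $0<\varepsilon_j\le\delta_j$. Then $A\ne0$. Moreover, along a subsequence there are a subspace $V$, vectors $\nu,w_j\in V$, points $\lambda_j\to\lambda$ in $\Lambda$, and a nonzero $w^0\in K\cap B(\ker A)$ such that:

(a) $\|w_j\|=O(\|u_j\|)$ and $\|w_j-F(u_j)\|=O(\delta_j^2+\Theta(u_j)/\varepsilon_j)=o(\delta_j)$;

(b) $\Pi_V\lambda_j/\delta_j\to-\nu$, and hence $\langle\nu,\cdot\rangle\le0$ on $K\cap V$;

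(c) $\lim\langle\nu,w_j\rangle/\delta_j>0$;

(d) $\langle\lambda,F(u_j)\rangle=O(\delta_j^2)$ and $\langle\lambda_j,w^0\rangle=o(\varepsilon_j)$.

**Proof.** We pass to subsequences freely. Put $R=JF(0)$ and $Z_j=JH(Au_j)-JH(0)$. Then

$$JF(u_j)=R+Z_jA,\qquad\|Z_j\|=O(\delta_j),\qquad F(u_j)=Ru_j+O(\|Au_j\|^2).\tag{3-14}$$

We may assume $Au_j/\delta_j\to\hat a$.

*First we show $\hat a\ne0$.* Suppose $\hat a=0$. Then (3-14) gives $\psi(Ru_j/\delta_j^2)\to1$. Near $0$, the polyhedron $C$ coincides with a cone generated by finitely many vectors $h_l$. Write $u_j/\delta_j^2=\sum_l\theta_{jl}h_l$ with $\theta_{jl}\ge0$, and assume $\theta_{jl}\to\theta_l\in[0,\infty]$.

The vector $\sum_l\min\{\theta_{jl},\theta_l\}h_l$ differs from $u_j/\delta_j^2$ by $o(1)$. We can therefore fix an index $j_0$ such that

$$d=\sum\nolimits_l\min\{\theta_{j_0l},\theta_l\}h_l\quad\text{satisfies}\quad\psi(Rd)\ge\tfrac12.$$

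For large $j$ we have $\theta_{jl}\ge\frac12\min\{\theta_{j_0l},\theta_l\}$ for all $l$. Thus $u_j-\frac12\delta_j^2d$ lies in the cone and tends to $0$, so it lies in $C$. By (3-2),

$$\Theta(u_j)\ge\tfrac\beta2\delta_j^2\,\psi(JF(u_j)d)-O(\delta_j^4)\ge\tfrac\beta5\delta_j^2$$

for large $j$. This contradicts $\Theta(u_j)=o(\delta_j^2)$. Hence $\hat a\ne0$, and in particular $A\ne0$.

*Next we use the multipliers.* Write $C=\{x:\langle n_i,x\rangle\le b_i\ \forall i\}$. The optimality conditions for (1-1) give $\lambda_j\in\Lambda$ attaining the maximum there, and complementary multipliers $\zeta_{ji}\ge0$, with

$$v(u_j)+\beta JF(u_j)^{\mathrm T}\lambda_j+\sum\nolimits_i\zeta_{ji}n_i=0.\tag{3-15}$$

Taking the inner product with $v(u_j)$ yields

$$\Theta(u_j)=\tfrac12\|v(u_j)\|^2+\sum\nolimits_i\zeta_{ji}\big(b_i-\langle n_i,u_j\rangle\big).\tag{3-16}$$

By Carathéodory's theorem, we may take the $n_i$ with $\zeta_{ji}>0$ linearly independent. The multipliers are then bounded. Assume $\lambda_j\to\lambda$, $\zeta_{ji}\to\zeta_i$ and $Z_j^{\mathrm T}\lambda_j/\delta_j\to\xi$. Assume also that each $\zeta_{ji}/\varepsilon_j$ converges in $[0,\infty]$, and let $I$ be the set of $i$ for which this limit is nonzero. Define

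$$W=\{u:\langle n_i,u\rangle=0\ \forall i\in I\},\qquad V=RW,\qquad\tilde u_j=\Pi_Wu_j,\qquad w_j=R\tilde u_j.$$

For $i\in I$, (3-16) gives $b_i-\langle n_i,u_j\rangle=O(\Theta(u_j)/\varepsilon_j)$. Letting $j\to\infty$ shows $b_i=0$. Hence $\|u_j-\tilde u_j\|=O(\Theta(u_j)/\varepsilon_j)=o(\delta_j)$. With (3-14), this proves (a).

We have $\|v(u_j)\|=o(\varepsilon_j)$, and $\zeta_{ji}=o(\varepsilon_j)$ for $i\notin I$. Thus (3-15) gives

$$\langle\lambda_j,JF(u_j)u\rangle=o(\varepsilon_j)\qquad(u\in W).\tag{3-17}$$

By (3-14), $\langle\lambda_j,Ru\rangle/\delta_j\to-\langle\xi,Au\rangle$ for every $u\in W$. This proves (b), with $\langle\nu,Ru\rangle=\langle\xi,Au\rangle$ on $W$. Using (2-1), we obtain (c):

$$\frac{\langle\nu,w_j\rangle}{\delta_j}=\frac{\langle\xi,A\tilde u_j\rangle}{\delta_j}\longrightarrow\langle\xi,\hat a\rangle=\lim\frac{\langle\lambda_j,Z_jAu_j\rangle}{\delta_j^2}\ge\alpha\|\hat a\|^2>0.$$

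*It remains to prove (d).* The limit of (3-15) is $\beta R^{\mathrm T}\lambda=-\sum_i\zeta_in_i$. If $\zeta_i>0$, then (3-16) gives $b_i=0$ and $\langle n_i,u_j\rangle=O(\Theta(u_j))$. So $\langle\lambda,Ru_j\rangle=O(\Theta(u_j))$, and (3-14) gives the first estimate in (d).

Since $F(u_j)\in K$, (a) shows that any accumulation point of $w_j/\delta_j$ lies in $K\cap V$. By (b) and (c) there is no such point. Hence $\|w_j\|/\delta_j\to\infty$, and we may assume

$$(R\tilde u_j,A\tilde u_j)/\|w_j\|\to(w^0,0),\qquad w^0\in K,\quad\|w^0\|=1.$$

The subspace $\{(Ru,Au):u\in W\}$ is closed, so some $u^0\in W\cap\ker A$ has $Ru^0=w^0$. Then $JF(u_j)u^0=Bu^0=w^0$ for all $j$, and (3-17) finishes the proof. ∎

**Theorem 3.8.** Let the problem be structured, and suppose one of the following holds:

1. $K$ has (SR);
2. $A=0$, that is, $F$ is affine;
3. $K\cap B(\ker A)=\{0\}$.

Then every bounded run of Algorithm 1 converges R-linearly to a weakly Pareto optimal point $\bar x$. It satisfies (1-2) for some $a\in(0,1)$, which may depend on the run.

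**Proof.** Let $\bar x$ be an accumulation point, and translate as in Lemma 3.7. We claim that, for some $\kappa>0$, (3-9) holds with $\tau=1$ at all $x\in C$ near $0$ with $g(x)>0$.

If not, there are $u_j\to0$ in $C$ with $g(u_j)>0$ and

$$\Theta(u_j)=o(\delta_j^2),\qquad\Theta(u_j)\|u_j\|=o(\delta_j^3).$$

Apply Lemma 3.7 with $\varepsilon_j=\delta_j$. In cases 2 and 3 its conclusion is already a contradiction. In case 1, part (a) and $F(u_j)\in K$ give

$$\|w_j\|\operatorname{dist}(w_j,K)=O\big(\|u_j\|\delta_j^2+\|u_j\|\Theta(u_j)/\delta_j\big)=o(\delta_j^2).$$

By (b) and (2-2), $\limsup\langle\nu,w_j\rangle/\delta_j\le0$. This contradicts (c), and the claim follows.

Theorem 3.5 now gives the rate. The limit is weakly Pareto optimal by Theorem 3.4 and $K$-convexity. ∎

**Example 3.9.** The PL inequality can fail under the hypotheses of Theorem 3.8. Let

$$K=\{w\in\mathbb R^4:w_1,w_2,w_4\ge0,\ w_3^2\le w_1w_2\}.$$

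This cone has (SR) by Lemma 2.7. Take $C=\{u\in\mathbb R^3:u_1\ge0\}$, $F(u)=(u,0)+\frac12u_3^2e$ and $\bar x=0$. At $u=(\varepsilon^3,\varepsilon,\varepsilon^2)$, with $\varepsilon>0$ small, we have $g(u)\ge\varepsilon^4/2$.

Put $d=-v(u)$ and $w=JF(u)d=(d,0)+\varepsilon^2d_3e\in K$. Since $(0,0,0,1)\in K^*$, (3-3) gives

$$\Theta(u)+\tfrac12\|d\|^2\le cw_4=O(\varepsilon^2|d_3|).$$

Thus $\|d\|=O(\varepsilon^2)$, and feasibility gives $d_1\le\varepsilon^3$. From $w_3^2\le w_1w_2$ we get $d_3=O(\varepsilon^{5/2})$. Therefore $\Theta(u)=O(\varepsilon^{9/2})=o(g(u))$, so the PL inequality fails in every neighborhood of $\bar x$.

### 3.4. Sharpness

For $V$ and $\nu$ as in Definition 2.4, define

$$\omega(t)=\max\{\langle\nu,w\rangle:w\in V,\ \|w\|\le1,\ \operatorname{dist}(w,K)\le t\}.$$

This function is nondecreasing, and $\omega(t)\to\omega(0)=0$ as $t\downarrow0$ by compactness. Inequality (2-2) holds exactly when $\omega(t)=O(\sqrt t)$.

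**Proposition 3.10.** Suppose $\omega(t)\asymp t^{1/p}$ on $(0,1]$, where $2<p<\infty$. Consider the structured problem

$$C=V,\qquad F(x)=x+\tfrac12\langle\nu,x\rangle^2e.$$

For any parameters of Algorithm 1, there is $\bar s>0$ with the following property. Every $x_0\in V$ with $0<\langle\nu,x_0\rangle<\bar s$ generates a run converging to some $\bar x$, with

$$\|x_k-\bar x\|\asymp k^{-(p-2)/2}.$$

For this run, (1-2) fails for every $a<1$.

**Proof.** Let $q=p/(p-1)$. By homogeneity,

$$\langle\nu,w\rangle\le c\|w\|^{1/q}\operatorname{dist}(w,K)^{1/p}\qquad(w\in V).\tag{3-18}$$

If $V$ contained $w^\circ\in\operatorname{int}K$, then $w+c\operatorname{dist}(w,K)w^\circ\in K\cap V$ for all $w\in V$, which would give $\omega(t)=O(t)$. So $V\cap\operatorname{int}K=\emptyset$, and separation gives $\bar y\in\Lambda\cap V^\perp$.

Take $x\in V$ with $s=\langle\nu,x\rangle\in(0,1]$, and let $d=-v(x)$. We have $JF(x)w=w+s\langle\nu,w\rangle e$. Since $C$ is a subspace, optimizing the length of $d$ in (3-2) gives $\Theta(x)=\frac12\|d\|^2$.

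Let $w$ attain $\omega(t)$ at $t=\varepsilon s^q$, where $\varepsilon>0$ is small and fixed. Then

$$\psi(JF(x)w)\ge s\omega(t)-t\ge cs^q.$$

Using multiples of $w$ in (3-2), we get $\|d\|\ge cs^q$.

On the other hand, (3-3) gives

$$\|d\|^2\le\beta\langle\bar y,JF(x)d\rangle=\beta\langle\bar y,e\rangle\,s\langle\nu,d\rangle,\qquad\operatorname{dist}(d,K)\le\|e\|\,s\langle\nu,d\rangle.\tag{3-19}$$

The second inequality and (3-18) imply $\langle\nu,d\rangle\le c\|d\|s^{q-1}$. Combining these estimates,

$$\|d\|\asymp s^q,\qquad\langle\nu,d\rangle\asymp s^{2q-1}.$$

The Jacobian is globally Lipschitz, so $\underline\gamma\le\gamma_k\le1$. Thus $s_k=\langle\nu,x_k\rangle$ satisfies $s_k-s_{k+1}\asymp s_k^{2q-1}$ as long as $s_k\in(0,1]$. If $\bar s$ is small, induction gives $s_k/2\le s_{k+1}<s_k$. It follows that $s_{k+1}^{2-2q}-s_k^{2-2q}\asymp1$, and so

$$s_k\asymp k^{-(p-1)/2},\qquad\|v_k\|\asymp k^{-p/2}.$$

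Since $p>2$, the run converges and $\|x_k-\bar x\|=O(k^{-(p-2)/2})$.

For the lower bound, subadditivity of $\operatorname{dist}(\cdot,K)$ and (3-19) give

$$\operatorname{dist}(x_k-\bar x,K)\le\|e\|\sum_{l\ge k}s_l(s_l-s_{l+1})\le\|e\|s_k^2.$$

Since $\langle\nu,x_k-\bar x\rangle=s_k$, (3-18) yields

$$\|x_k-\bar x\|\ge cs_k^{(p-2)/(p-1)}\asymp k^{-(p-2)/2}.$$

Finally, $\langle\bar y,F(x_k)-F(\bar x)\rangle=\frac12s_k^2\langle\bar y,e\rangle\asymp k^{-(p-1)}$, which rules out (1-2). ∎

**Theorem 3.11.** Let $K$ be semialgebraic, and fix the parameters of Algorithm 1. The following are equivalent:

1. $K$ has (SR);
2. every bounded run on every structured problem converges R-linearly;
3. every bounded run on every structured problem converges and satisfies (1-2) for some $a\in(0,1)$.

For the cone of positive semidefinite $r\times r$ matrices, these statements hold exactly when $r\le2$.

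**Proof.** Theorem 3.8 shows that 1 implies 2 and 3.

Suppose (SR) fails for $V$ and $\nu$. The function $\omega$ is semialgebraic by the Tarski–Seidenberg theorem, and it is positive for $t>0$. A positive semialgebraic function is asymptotic at $0$ to $ct^\vartheta$ for some rational $\vartheta$, by its Puiseux expansion [15]. Since $\omega(t)\to0$ and $\omega(t)/\sqrt t$ is unbounded, $0<\vartheta<\frac12$. Proposition 3.10 with $p=1/\vartheta$ shows that 2 and 3 both fail.

For $r\le2$, the semidefinite cone is covered by Lemma 2.7. For $r\ge3$ we use a chain of the kind constructed by Sturm [12]. Let

$$V=\{X:X_{11}=0,\ X_{22}=X_{13}\},\qquad\langle\nu,X\rangle=X_{23}.$$

On $K\cap V$ we successively get $X_{13}=0$, $X_{22}=0$ and $X_{23}=0$. Take $z=(\varepsilon^2,\varepsilon,1,0,\dots,0)$, and let $X$ be $zz^{\mathrm T}$ with its $(1,1)$ entry replaced by $0$. Then $X\in V$, $\|X\|=O(1)$, $X_{23}=\varepsilon$ and $\operatorname{dist}(X,K)\le\varepsilon^4$. This violates (2-2) as $\varepsilon\downarrow0$. ∎

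**Theorem 3.12.** Let $K=K_p\subset\mathbb R^m$ with $m\ge3$. Every bounded run on a structured problem converges to a weakly Pareto optimal point $\bar x$.

1. If $1\le p\le2$ or $p=\infty$, the convergence is R-linear.
2. If $2<p<\infty$, then $\|x_k-\bar x\|=O(k^{-(p-2)/2})$. On some structured problem, this order is attained from a nonempty relatively open set of starting points.

**Proof.** The cones $K_1$ and $K_\infty$ are polyhedral. So part 1 follows from Lemma 2.7 and Theorem 3.8.

Let $2<p<\infty$, so that $1<q<2$. Let $\bar x$ be an accumulation point. We claim that, for some $\kappa>0$ and $r\in(0,1]$,

$$\Theta(x)\ge\kappa g(x)^q\qquad(x\in C,\ \|x-\bar x\|<r,\ g(x)>0).\tag{3-20}$$

If not, Lemma 3.7 applies with $\varepsilon_j=\delta_j^q$. By (d), $\langle\lambda,w^0\rangle=0$. Rescale $w^0$ and take the subspace $U$ of Lemma 2.6. By (2-4) and (d), $\|\Pi_U\lambda_j\|=o(\delta_j)$. Hence (b) shows that $\nu$ is orthogonal to $U\cap V$.

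By (2-3), (d) and $F(u_j)\to0$, we have $\operatorname{dist}(F(u_j),U)=o(\delta_j)$. Then (a) gives $\operatorname{dist}(w_j,U)=o(\delta_j)$. Since $w_j\in V$ and both $U$ and $V$ are subspaces, $\operatorname{dist}(w_j,U\cap V)=o(\delta_j)$. Thus $\langle\nu,w_j\rangle=o(\delta_j)$, contradicting (c). This proves (3-20).

Relations (3-10) and (3-11) do not use (A2). With (3-20), they give $t_i\ge cS_i^q$ whenever $E_i<r$, and then

$$|E_{i+1}-E_i|\le c\sqrt{t_i}\le ct_iS_i^{-q/2}\le c\big(S_i^{1-q/2}-S_{i+1}^{1-q/2}\big).$$

The induction following (3-13) shows that, for all large $i$, $E_i<r$ and $E_i\le cS_i^{1-q/2}$. By convexity,

$$S_{i+1}^{1-q}-S_i^{1-q}\ge(q-1)t_iS_i^{-q}\ge c,$$

so $S_i=O(i^{-1/(q-1)})$. Since $(1-q/2)/(q-1)=(p-2)/2$, (3-6) gives the stated upper bound. The limit is weakly Pareto optimal by Theorem 3.4 and $K$-convexity.

For attainment, let $V$ consist of the vectors $w=(s,s,b,0,\dots,0)$, and let $\langle\nu,w\rangle=b$. On $V$,

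$$\operatorname{dist}(w,K_p)\asymp\|(s,b)\|_p-s.$$

The right side is at least $|b|^p/p$ when $\|w\|\le1$, and it is $O(|b|^p)$ when $s=\frac12$. Hence $\omega(t)\asymp t^{1/p}$, and Proposition 3.10 applies. ∎

## 4. Conclusion

For structured vector problems, the linear estimate (1-2) holds on every bounded run as soon as the ordering cone has the square-root property. The objectives may conflict at the limit, and neither strong convexity of $F$ nor a PL inequality is required. Among semialgebraic cones, this property is also necessary. For the $p$-order cones the worst-case rate changes abruptly: it is linear at $p=2$, while its polynomial exponent tends to zero as $p\downarrow2$.

The constants obtained here may depend on the run, and all components of the objective share the matrix $A$. Whether the square-root property is necessary for arbitrary cones is left open.
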